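\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{indentfirst}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\tensor}[1]{\mathbf{#1}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}

\title{Linear Constraints in Physics-Information-Aided Kriging:\\
A Short Proof of the Error Bound using Ensemble Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Yang, Tartakovsky and
Tartakovsky that bounds the violation of a linear constraint in
physics-information-aided Kriging (PhIK). The original proof estimates the
action of the constraint operator on the empirical mean and on each covariance
function. We write the prediction as a combination of the realizations with
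weights that sum to one, as is customary in ensemble Kalman filtering. The
theorem then follows from one identity and the Cauchy--Schwarz inequality. The
argument also replaces a factor $2$ in the bound by $1$, and it applies to
multilevel Monte Carlo one level at a time. An explicit example shows that the
factor $1$ is optimal.
\end{abstract}

\section{Introduction}

Kriging, or Gaussian process regression (GPR), reconstructs a function from a few
of its values, given a prior mean and a prior
covariance~\cite{rasmussen2006}. When the function is the state of a physical
system, the reconstruction should respect the conservation laws and boundary
conditions of that system. A generic prior does not ensure this, and many
remedies have been studied; see the survey~\cite{swiler2020}.

In physics-information-aided Kriging (PhIK), due to Yang, Tartakovsky and
Tartakovsky~\cite{yang2018}, the prior is built from the sample statistics of an
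ensemble of simulations. Their main result~\cite[Theorem~2.1]{yang2018} states
that if each simulation satisfies a linear constraint up to an error $\epsilon$,
then the prediction satisfies the averaged constraint up to an explicit error.
The proof first treats the sample mean, uses that estimate in a longer estimate
for each covariance function, and finally sums over the observations. The theorem
is invoked in the analysis of physics-informed CoKriging~\cite{yang2019}, and it
has a bifidelity counterpart~\cite{yang2020}. We are not aware of another proof
of it.

For constraints that hold exactly, with the same right-hand side for all
simulations, a more direct argument is well known. The ensemble Kalman filter
(EnKF) produces affine combinations of the ensemble members, so it preserves such
constraints. This observation goes back at least to Evensen~\cite{evensen2003},
and it is made precise by Raanes, Carrassi and
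Bertino~\cite[Section~4]{raanes2015}.

In this work, we show that the same representation proves the full PhIK theorem,
with inexact constraints, a random right-hand side, and an arbitrary norm. No
intermediate estimate for the mean or for the covariance functions is needed, and
the resulting bound is sharper than the original one.

Section~\ref{sec:method} states the bound and its multilevel version, and
compares our argument with earlier ones. Section~\ref{sec:examples} examines
sharpness, and Section~\ref{sec:concl} concludes. The proof of the theorem is in
Appendix~\ref{app:thm}.

\section{Methodology}
\label{sec:method}

We first recall the GPR prediction and the PhIK prior. We then state the error
bound, and extend it to statistics computed by multilevel Monte Carlo (MLMC).

\subsection{GPR framework}

Let $\bm y\in\mathbb{R}^N$ collect the observations at the points
$\bm x^{(1)},\dots,\bm x^{(N)}$ of a set $D\subseteq\mathbb{R}^d$. For a mean
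function $\mu$ and a covariance function $k$, the GPR prediction is
\begin{equation}
  \label{eq:pred}
  \hat y(\bm x)=\mu(\bm x)+\sum_{i=1}^N a_i\,k(\bm x,\bm x^{(i)}),
\end{equation}
with coefficients
\begin{equation}
  \label{eq:coef}
  \bm a=(\tensor C+\alpha\tensor I)^{-1}(\bm y-\bm\mu).
\end{equation}
Here, $C_{ij}=k(\bm x^{(i)},\bm x^{(j)})$, the vector $\bm\mu$ has entries
$\mu(\bm x^{(i)})$, and $\alpha\geq0$ is such that $\tensor C+\alpha\tensor I$
is invertible.

\subsection{PhIK}

Given $M\geq2$ realizations $Y^1,\dots,Y^M:D\to\mathbb{R}$ of a stochastic
model, PhIK takes
\begin{equation}
  \label{eq:stat}
  \mu=\frac1M\sum_{m=1}^M Y^m,\qquad
  k(\bm x,\bm x')=\frac1{M-1}\sum_{m=1}^M
  \big(Y^m(\bm x)-\mu(\bm x)\big)\big(Y^m(\bm x')-\mu(\bm x')\big).
\end{equation}
We write $\sigma_i=k(\bm x^{(i)},\bm x^{(i)})^{1/2}$ for the sample standard
deviation at $\bm x^{(i)}$. Each realization comes with a right-hand side $g^m$
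in a normed space $(V,\Vert\cdot\Vert)$, and we set
\[
  \overline g=\frac1M\sum_{m=1}^M g^m,\qquad
  \sigma_g=\bigg(\frac1{M-1}\sum_{m=1}^M\Vert g^m-\overline g\Vert^2\bigg)^{1/2}.
\]
The following theorem is a strengthened form of~\cite[Theorem~2.1]{yang2018}.

\begin{thm}
  \label{thm:main}
  Let $U$ be a vector space containing $Y^1,\dots,Y^M$, and let $\cL:U\to V$ be
  a linear operator with $\Vert\cL Y^m-g^m\Vert\leq\epsilon$ for $m=1,\dots,M$.
  Then, for every $\bm a\in\mathbb{R}^N$, the function $\hat y$ defined by
  Eqs.~\eqref{eq:pred} and~\eqref{eq:stat} satisfies
  \begin{equation}
    \label{eq:bound}
    \Vert\cL\hat y-\overline g\Vert\leq
    \epsilon+\bigg[\epsilon\sqrt{\frac{M}{M-1}}+\sigma_g\bigg]S,
    \qquad\text{where}\quad S=\sum_{i=1}^N|a_i|\,\sigma_i .
  \end{equation}
\end{thm}

Appendix~\ref{app:thm} contains the complete proof.

In~\cite{yang2018}, $u$ and $g$ are random fields such that
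$\Vert\cL u(\cdot\,;\omega)-g(\cdot\,;\omega)\Vert\leq\epsilon$ for all
$\omega\in\Omega$, and the ensemble is $Y^m=u(\cdot\,;\omega^m)$. Take
$g^m=g(\cdot\,;\omega^m)$, and take $\bm a$ from Eq.~\eqref{eq:coef}. Because
$S\leq\Vert\bm a\Vert_\infty\sum_i\sigma_i$, Theorem~\ref{thm:main} gives
\begin{equation}
  \label{eq:original}
  \Vert\cL\hat y-\overline g\Vert\leq
  \epsilon+\bigg[c\,\epsilon\sqrt{\frac{M}{M-1}}+\sigma_g\bigg]
  \big\Vert(\tensor C+\alpha\tensor I)^{-1}(\bm y-\bm\mu)\big\Vert_\infty
  \sum_{i=1}^N\sigma_i
\end{equation}
with $c=1$. The theorem of~\cite{yang2018} is this inequality with $c=2$. Its
corollary on exact constraints is recovered as well.

\begin{corollary}
  \label{cor:exact}
  If $\cL Y^m=g$ for a fixed $g\in V$ and all $m$, then $\cL\hat y=g$.
\end{corollary}
\begin{proof}
  With $g^m=g$, Eq.~\eqref{eq:bound} holds for $\overline g=g$ and
  $\epsilon=\sigma_g=0$.
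\end{proof}

\subsection{MLMC-based PhIK}

MLMC~\cite{giles2008} uses models $u_1,\dots,u_L$ of increasing accuracy. Put
$u_0=0$. At level $l$, one draws $M_l\geq2$ samples $\omega^{l,m}$ and forms the
differences
\[
  Z_l^m=u_l(\cdot\,;\omega^{l,m})-u_{l-1}(\cdot\,;\omega^{l,m}),
  \qquad m=1,\dots,M_l.
\]
Let $\mu_l$ and $k_l$ be the statistics~\eqref{eq:stat} of this ensemble. The
MLMC-based prediction $\hat y$ of~\cite{yang2018} is given by
Eqs.~\eqref{eq:pred} and~\eqref{eq:coef} with $\mu=\sum_l\mu_l$ and
$k=\sum_l k_l$. Since Theorem~\ref{thm:main} allows any coefficient vector, it
can be applied to each level separately.

\begin{corollary}
  \label{cor:mlmc}
  Suppose that $u_l(\cdot\,;\omega)\in U$ and
  $\Vert\cL u_l(\cdot\,;\omega)-g(\cdot\,;\omega)\Vert\leq\epsilon_l$ for all
  $\omega\in\Omega$ and $l=1,\dots,L$. Compute $\overline g$ and $\sigma_g$ from
  $g^m=g(\cdot\,;\omega^{1,m})$, $m=1,\dots,M_1$. Then
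  \begin{equation}
    \label{eq:mlmc}
    \Vert\cL\hat y-\overline g\Vert\leq
    \sum_{l=1}^L(\epsilon_l+\epsilon_{l-1})
    \bigg(1+\sqrt{\frac{M_l}{M_l-1}}\,S_l\bigg)+\sigma_gS_1,
  \end{equation}
  where $\epsilon_0=0$ and
  $S_l=\sum_{i=1}^N|a_i|\,k_l(\bm x^{(i)},\bm x^{(i)})^{1/2}$.
\end{corollary}

The proof is in Appendix~\ref{app:mlmc}. This is the counterpart of Corollary~2.3
and Theorem~2.4 of~\cite{yang2018}, again without the factor $2$ in front of the
sums over $i$. Those statements are printed with $a_i$ in place of $|a_i|$; the
absolute values are needed, as Section~\ref{subsec:sharp} shows.

\subsection{Some discussions}

\subsubsection{Comparison with the original proof}

Both proofs are elementary, and the saving comes from a cancellation. Denote the
residuals by $r^m=\cL Y^m-g^m$ and their average by $\overline r$. The proof
in~\cite{yang2018} first shows that $\Vert\overline r\Vert\leq\epsilon$. For each
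$i$, it then inserts
\[
  \cL(Y^m-\mu)=(r^m-\overline r)+(g^m-\overline g)
\]
into $\cL k(\cdot\,,\bm x^{(i)})$, and carries the estimate
$\Vert r^m-\overline r\Vert\leq2\epsilon$ through a chain of inequalities.
However, the coefficients that multiply $\overline r$ there sum to zero. We use
this fact before taking any norm in $V$, and we collect all $N$ observations in a
single vector of weights. The two intermediate estimates are then replaced by the
identity~\eqref{eq:identity}, and the factor $2$ never arises.

\subsubsection{Connection with other methods}

The representation of $\hat y$ by ensemble weights is not new. The PhIK
prediction coincides with the EnKF update of the mean, as noted
in~\cite{yang2019}; see also~\cite{ravela2026}. Expressing that update through
weights is standard~\cite{evensen2003,hunt2007}, and Corollary~\ref{cor:exact} is
the familiar preservation of linear constraints by the
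EnKF~\cite{evensen2003,raanes2015,leprovost2024}. The authors of PhIK also
observe that $\hat y$ lies in the span of the
ensemble~\cite[Section~2.4]{yang2018}, although they use this to discuss active
learning and not to prove their bound. Our contribution is the derivation of the
quantitative bound from this representation, together with the optimal value of
$c$.

\section{Examples}
\label{sec:examples}

We give two examples that can be checked by hand. In both, $U$ consists of the
affine functions on $\mathbb{R}$, $V=\mathbb{R}$, and $\cL=d/dx$. There is one
observation $y$, at $x^{(1)}=0$, and $\alpha>0$. The ensemble is
$Y^m(x)=p_m+q_mx$, where $\bm p,\bm q\in\mathbb{R}^M$ have zero sum. Thus
\begin{equation}
  \label{eq:example}
  \mu=0,\qquad \sigma_1=\frac{\Vert\bm p\Vert_2}{\sqrt{M-1}},\qquad
  a_1=\frac{y}{\sigma_1^2+\alpha},\qquad
  \cL\hat y=\frac{a_1\,\bm p^\trans\bm q}{M-1}.
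\end{equation}

\subsection{Exact realizations}

Let $g^m=q_m$ and $\epsilon=0$, and choose $y$ so that $a_1=1$. For any $c$,
Eq.~\eqref{eq:original} becomes
$|\bm p^\trans\bm q|\leq\Vert\bm p\Vert_2\Vert\bm q\Vert_2$. Hence the theorem
contains the Cauchy--Schwarz inequality for vectors with zero sum. Apart from the
triangle inequality, Cauchy--Schwarz is the only tool in our proof.

\subsection{Inexact realizations}
\label{subsec:sharp}

Let $M$ be even and $\gamma\geq0$, and put $p_m=(-1)^m$,
$q_m=(\epsilon+\gamma)p_m$, and $g^m=\gamma p_m$. Then
$|\cL Y^m-g^m|=\epsilon$, $\overline g=0$, $\sigma_1=\sqrt{M/(M-1)}$, and
$\sigma_g=\gamma\sigma_1$. By Eq.~\eqref{eq:example},
\[
  |\cL\hat y-\overline g|=|a_1|(\epsilon+\gamma)\sigma_1^2
  =\bigg[\epsilon\sqrt{\frac{M}{M-1}}+\sigma_g\bigg]|a_1|\sigma_1.
\]
The two sides of Eq.~\eqref{eq:bound} therefore differ by exactly $\epsilon$,
whatever the observation is. Taking $\epsilon>0$ and letting $|y|\to\infty$ shows
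that Eq.~\eqref{eq:original} fails for every $c<1$.

Next, take $\epsilon=0$, $\gamma>0$ and $y<0$, and use this model on every level
of MLMC, with the above ensemble on level~$1$. The differences on the higher
levels vanish, so $a_1$ is unchanged and negative. If $|a_1|$ were replaced by
$a_1$, the right-hand side of Eq.~\eqref{eq:mlmc} would tend to
$\sigma_ga_1\sigma_1<0$ as the tolerances $\epsilon_l$ tend to zero. The absolute
values thus cannot be omitted.

\section{Conclusion}
\label{sec:concl}

In this work, we derive the PhIK error bound from the fact that the prediction is
an affine combination of the realizations. The constraint violation is the same
combination of their residuals, plus a term due to the spread of the right-hand
sides, and the Euclidean length of one weight vector controls both parts. This
proves the theorem of~\cite{yang2018} in its full generality, lowers its factor
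$2$ to the optimal value $1$, and gives the multilevel bound by summation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:thm}

\begin{proof}
Define $\bm w\in\mathbb{R}^M$ by
\[
  w_m=\frac1{M-1}\sum_{i=1}^N a_i\big(Y^m(\bm x^{(i)})-\mu(\bm x^{(i)})\big).
\]
For each $i$, the vector $\big(Y^m(\bm x^{(i)})-\mu(\bm x^{(i)})\big)_{m=1}^M$
has zero sum and Euclidean length $\sqrt{M-1}\,\sigma_i$. Hence $\sum_m w_m=0$
and $\Vert\bm w\Vert_2\leq S/\sqrt{M-1}$. By Eqs.~\eqref{eq:pred}
and~\eqref{eq:stat},
$\hat y=\mu+\sum_m w_m(Y^m-\mu)=\sum_m(\frac1M+w_m)Y^m$, so
\begin{equation}
  \label{eq:identity}
  \cL\hat y-\overline g
  =\sum_{m=1}^M\Big(\frac1M+w_m\Big)(\cL Y^m-g^m)
  +\sum_{m=1}^M w_m(g^m-\overline g).
\end{equation}
The triangle and Cauchy--Schwarz inequalities give
\[
  \Vert\cL\hat y-\overline g\Vert
  \leq\epsilon+\sum_{m=1}^M|w_m|\big(\epsilon+\Vert g^m-\overline g\Vert\big)
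  \leq\epsilon+\big(\epsilon\sqrt M+\sigma_g\sqrt{M-1}\big)\Vert\bm w\Vert_2,
\]
and Eq.~\eqref{eq:bound} follows from the bound on $\Vert\bm w\Vert_2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:mlmc}}
\label{app:mlmc}

\begin{proof}
We have $\hat y=\sum_l\hat y_l$, where
$\hat y_l=\mu_l+\sum_i a_ik_l(\cdot\,,\bm x^{(i)})$. Therefore,
\[
  \Vert\cL\hat y-\overline g\Vert\leq
  \Vert\cL\hat y_1-\overline g\Vert+\sum_{l=2}^L\Vert\cL\hat y_l\Vert.
\]
Apply Theorem~\ref{thm:main} to $\hat y_1$ with right-hand sides $g^m$ and
tolerance $\epsilon_1$. For $l\geq2$, adding and subtracting
$g(\cdot\,;\omega^{l,m})$ shows that
$\Vert\cL Z_l^m\Vert\leq\epsilon_l+\epsilon_{l-1}$, so the theorem applies to
$\hat y_l$ with zero right-hand sides and tolerance $\epsilon_l+\epsilon_{l-1}$.
The sum of these $L$ bounds is Eq.~\eqref{eq:mlmc}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{evensen2003}
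G.~Evensen, \emph{The ensemble Kalman filter: theoretical formulation and
practical implementation}, Ocean Dynamics, 53 (2003), pp.~343--367.

\bibitem{giles2008}
M.~B. Giles, \emph{Multilevel Monte Carlo path simulation}, Oper. Res., 56
(2008), pp.~607--617.

\bibitem{hunt2007}
B.~R. Hunt, E.~J. Kostelich, and I.~Szunyogh, \emph{Efficient data assimilation
for spatiotemporal chaos: a local ensemble transform Kalman filter}, Physica D,
230 (2007), pp.~112--126.

\bibitem{leprovost2024}
M.~Le~Provost, J.~Glaubitz, and Y.~Marzouk, \emph{Preserving linear invariants in
ensemble filtering methods}, arXiv:2404.14328, 2024.

\bibitem{raanes2015}
P.~N. Raanes, A.~Carrassi, and L.~Bertino, \emph{Extending the square root method
to account for additive forecast noise in ensemble methods}, Mon. Weather Rev.,
143 (2015), pp.~3857--3873.

\bibitem{rasmussen2006}
C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine
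Learning}, MIT Press, 2006.

\bibitem{ravela2026}
S.~Ravela, J.~D. Kim, K.~Gee, X.~Yan, S.~Mercier, L.~Albarghouty, and A.~Saha,
\emph{Ensemble-conditional Gaussian processes (Ens-CGP): representation,
geometry, and inference}, arXiv:2602.13871, 2026.

\bibitem{swiler2020}
L.~Swiler, M.~Gulian, A.~Frankel, C.~Safta, and J.~Jakeman, \emph{A survey of
constrained Gaussian process regression: approaches and implementation
challenges}, arXiv:2006.09319, 2020.

\bibitem{yang2019}
X.~Yang, D.~Barajas-Solano, G.~Tartakovsky, and A.~M. Tartakovsky,
\emph{Physics-informed CoKriging: a Gaussian-process-regression-based
multifidelity method for data-model convergence}, J. Comput. Phys., 395 (2019),
pp.~410--431; arXiv:1811.09757.

\bibitem{yang2018}
X.~Yang, G.~D. Tartakovsky, and A.~M. Tartakovsky,
\emph{Physics-information-aided Kriging: constructing covariance functions using
stochastic simulation models}, arXiv:1809.03461, 2018. Statement numbers refer to
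the revised arXiv version bearing this title.

\bibitem{yang2020}
X.~Yang, X.~Zhu, and J.~Li, \emph{When bifidelity meets CoKriging: an efficient
physics-informed multifidelity method}, SIAM J. Sci. Comput., 42 (2020),
pp.~A220--A249.

\end{thebibliography}

\end{document}
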